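# THE COST OF THE INNER STEP IN A COMPOSITE ITERATION FOR ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Qin inserted a second, inner resolvent step into the anchored proximal iteration for $m$-accretive operators. We measure its effect on problems whose resolvent curve converges at the rate $O(1/t)$, starting the iteration at the anchor. Without the inner step, suitable weights give the error $O(1/n)$ in every Banach space. Suppose instead that the inner step has weight bounded away from zero, and that the resolvent parameters are bounded and bounded away from zero. In $L_q$, $1<q<\infty$, of dimension at least three, a single Lipschitz operator then forces an error of order at least $n^{-\min\{1/2,\,1-1/q\}}$ for every such choice of parameters, and this order is attained. In suitable three-dimensional uniformly smooth spaces the convergence is arbitrarily slow. In every space $X\oplus_2X$ with $\dim X\ge2$, the optimal worst-case error has the order of the inverse modulus of convexity of the dual at $1/n$.

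*AMS Mathematics Subject Classification (2020):* 47H06, 47J25, 46B20

*Key words and phrases:* Accretive operator, Resolvent, Halpern iteration, Lower bound, Uniformly smooth

## 1. Introduction and Preliminaries

Let $E\neq\{0\}$ be a real Banach space. We say that $f\in E^*$ *norms* $x\ne0$ if $\|f\|=1$ and $f(x)=\|x\|$. An operator $A$ in $E$, which may be multivalued, is accretive if, whenever $v\in Aw$, $v'\in Aw'$ and $w\ne w'$, some $f$ norming $w-w'$ satisfies $f(v-v')\ge0$. In this case

$$\|w-w'\|\le\|w-w'+s(v-v')\|,\qquad s\ge0. \tag{1.1}$$

It is $m$-accretive if also $I+rA$ is onto for all $r>0$. The resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive on $E$, and their fixed points are the zeros of $A$.

Suppose that $E$ is uniformly smooth and $A$ is $m$-accretive with a zero. Reich [13] proved that, for each $u\in E$, the curve $J_tu$ converges strongly to a zero $p$ as $t\to\infty$. Kim and Xu [8] and Xu [16] reached the same point by the following version of Halpern's iteration [7]:

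$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n. \tag{1.2}$$

Su and Qin [15] then studied the composite scheme

$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)J_{r_n}x_n,\\ y_n=\beta_nx_n+(1-\beta_n)J_{r_n}z_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases} \tag{1.3}$$

They gave conditions for its strong convergence in uniformly smooth spaces and in reflexive spaces with a weakly continuous duality map. We call the first line of (1.3) the *inner step*. It disappears when $\gamma_n=1$, which leaves

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)J_{r_n}x_n\big). \tag{1.4}$$

Later, Aoyama and Toyoda [1] weakened the conditions on the parameters of (1.2) in uniformly convex spaces with a uniformly Gâteaux differentiable norm, and Kohlenbach [9] obtained rates of metastability. Sabach and Shtern [14] and Firmino and Leuştean [6] proved $O(1/n)$ bounds for fixed point residuals such as $\|x_n-J_rx_n\|$. Lower bounds of order $1/n$ for residuals are due to Park and Ryu [12] and to Contreras and Cominetti [5].

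Rates for the error $\|x_n-p\|$ need an assumption on the problem, such as an error bound [2] or a source condition as in Lavrentiev regularization [3]. We assume that $p$ is a zero of $A$ and

$$\|u-p\|\le M,\qquad \|J_tu-p\|\le M/t\quad(t>0). \tag{1.5}$$

For linear $A$ this holds, with some $M$, whenever $u-p$ lies in the range of $A$. For an $L$-Lipschitz operator and $u\neq p$ no faster order is possible, since $\|u-J_tu\|\le tL\|J_tu-p\|$.

We ask which rates can be added to the theorems of [15] under this favourable assumption. Throughout, $x_0=u$. Given $\delta\in(0,1]$, we call the parameters *$\delta$-admissible* if

$$\alpha_n,\beta_n\in[0,1],\qquad 0\le\gamma_n\le1-\delta,\qquad \delta\le r_n\le1/\delta\qquad(n\ge0). \tag{1.6}$$

Every choice allowed in [15] with $\sup_n\gamma_n<1$ is $\delta$-admissible for some $\delta$. The answer is expressed through the function

$$\omega_E(\tau)=\sup\Big\{\tfrac12\|f-g\|:\ f,g\in E^*,\ \|f\|,\|g\|\le1,\ \tfrac12\|f+g\|\ge1-\tau\Big\},\qquad\tau>0.$$

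This is a generalized inverse of the modulus of convexity of $E^*$, up to a factor $2$. Thus $\omega_E(\tau)\to0$ as $\tau\to0$ exactly when $E$ is uniformly smooth.

Theorem 1 constructs operators satisfying (1.5) on which (1.3) is slow for all $\delta$-admissible parameters at once. Its corollaries treat $L_q$ and give arbitrarily slow convergence in dimension three. Theorem 2 shows that the loss also occurs for the proximal maps of a convex function on Euclidean $\mathbb R^3$.

In the other direction, Theorem 3 shows that, under (1.5) and with suitable parameters, the error is $O(\omega_E(1/n))$ for (1.3) and $O(1/n)$ for (1.4). The residual is $O(1/n)$ for both schemes, so residual estimates do not detect the loss. Theorem 4 and its corollary show that $\omega_E(1/n)$ is the exact worst-case order when $E=X\oplus_2X$ and $\dim X\geq 2$. We know of no earlier lower bound that separates the rates of (1.3) and (1.4) under (1.5).

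Five lemmas will be used. The first is a standard property of the modulus of convexity, written in terms of $\omega_E$.

**Lemma 1.** *The function $\omega_E$ is nondecreasing, $\omega_E(1)=1$, and $\omega_E(k\tau)\le k\,\omega_E(\tau)$ for $k\ge1$. Hence $n\,\omega_E(1/n)$ is nondecreasing in $n$ and at least $1$.*

*Proof.* Only the inequality needs proof. Let $f,g$ be as in the definition of $\omega_E(k\tau)$, and write $f+g=\|f+g\|\psi$ with $\|\psi\|=1$. Then $f/k+(1-1/k)\psi$ and $g/k+(1-1/k)\psi$ are as in the definition of $\omega_E(\tau)$. □

**Lemma 2.** *Let $X$ be a Banach space with $\dim X\ge2$, and let $0<\tau<1$.*

*(i) $\omega_X(\tau)\ge\sqrt\tau$.*

*(ii) If $X=L_q(\mu)$, $1<q<\infty$, then $\omega_X(\tau)\le C_q\tau^{\min\{1/2,\,1-1/q\}}$.*

*(iii) $\omega_{X\oplus_2X}(\tau)\le C\omega_X(\tau)$, with $C$ independent of $\tau$.*

*Proof.* Write $\delta_Y$ for the modulus of convexity of $Y$. The assertions follow from Lemma 1 and from three known estimates, applied to $Y=X^*$. For (i) use Nordlander's inequality $\delta_Y(\varepsilon)\le1-(1-\varepsilon^2/4)^{1/2}$ from [11]. For (ii) use $\delta_{L_s}(\varepsilon)\ge c_s\varepsilon^{\max\{2,s\}}$, $1<s<\infty$. For (iii) use the Figiel–Pisier inequality $\delta_{L_2(Y)}(\varepsilon)\ge a\,\delta_Y(b\varepsilon)$, where $a,b>0$ do not depend on $\varepsilon$. The last two estimates are in [10, Section 1.e]. □

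**Lemma 3.** *Let $f$ norm $x$, let $g$ norm $x'$, and let $\|x-x'\|\le d$, where $d>0$. If $0<\varepsilon\le1$ and $\varepsilon\|x\|>2\omega_E(d)$, then $\|f-g\|\le\varepsilon\|x\|$.*

*Proof.* Suppose that $\|f-g\|=k\varepsilon\|x\|$ with $k>1$. Then

$$g(x)\ge f(x')+g(x-x')=\|x\|-(f-g)(x-x')\ge(1-kd)\|x\|.$$

So $\frac12\|f+g\|\ge1-kd$, and $k\varepsilon\|x\|\le2\omega_E(kd)\le2k\,\omega_E(d)$. This contradicts the hypothesis. □

**Lemma 4.** *Let $A$ be $m$-accretive, $\gamma\in[0,1]$, $w_1=J_rx$, $z=\gamma x+(1-\gamma)w_1$ and $w_2=J_rz$. Put $v_1=(x-w_1)/r\in Aw_1$ and $v_2=(z-w_2)/r\in Aw_2$. Then*

$$x-w_2=r\big((1-\gamma)v_1+v_2\big),\qquad r\|v_i\|\le\tfrac32\|x-w_2\|\quad(i=1,2).$$

*Proof.* We have $w_1-w_2=r(v_2-\gamma v_1)$. This gives the identity, and also

$$w_1-w_2+\frac r{2-\gamma}(v_1-v_2)=\frac{1-\gamma}{2-\gamma}(x-w_2).$$

By (1.1), $\|w_1-w_2\|\le\frac12\|x-w_2\|$. Now use $rv_1=(x-w_2)-(w_1-w_2)$ and $rv_2=\gamma(x-w_2)+(1-\gamma)(w_1-w_2)$. □

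**Lemma 5.** *Let $0\le\gamma\le1-\delta$, $\delta\le r\le1/\delta$ and $a,b\in\mathbb R$. Put*

$$\xi_1=\frac a{1+r}-\frac{2b}{1+2r},\qquad \xi_2=\frac{(1+\gamma r)a}{(1+r)^2}-\frac{2(1+2\gamma r)b}{(1+2r)^2}.$$

*Then $|\xi_1|+|\xi_2|\ge\delta^3|a|/12$.*

*Proof.* Eliminating $b$ gives

$$\xi_2-\frac{1+2\gamma r}{1+2r}\,\xi_1=\frac{(1-\gamma)r}{(1+r)^2(1+2r)}\,a.$$

The fraction on the left lies in $(0,1]$. On the right, $1-\gamma\ge\delta$, $r/(1+r)^2\ge\delta/4$ and $1/(1+2r)\ge\delta/3$. □

## 2. Main Results

The operator below pushes a point in a direction $e_3$ whenever the point is off a certain plane $\ell=0$. The resolvent curve approaches its limit tangentially to this plane and is hardly affected. By Lemma 5, however, the two resolvent values in one step of (1.3) cannot both be so close to the plane.

**Theorem 1.** *Let $E$ be a Banach space, $R$ a linear operator on $E$ with $\|R\|\le1$, $e_1,e_2,e_3\in E$ and $\varphi,\ell\in E^*$. Assume that $\|e_3\|=1$ and that, for all $x=ae_1+be_2+se_3$,*

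$$Rx=ae_1+se_3,\qquad\varphi(x)=s,\qquad\ell(x)=a-2b. \tag{2.1}$$

*Let $\Sigma\subset[0,\frac12]\times[0,1]$ be a nonempty set of pairs $(\tau,\kappa)$ such that*

$$(1-\tau)|\varphi(x)|+\kappa|\ell(x)|\le\|x\|\qquad\text{for all }x\in E. \tag{2.2}$$

*Define*

$$h(x)=\sup_{(\tau,\kappa)\in\Sigma}\big((1-\tau)\varphi(x)+\kappa|\ell(x)|\big),\qquad Ax=2x-Rx-h(x)e_3,\qquad u=e_1+e_2 .$$

*Then:*

*(i) $A$ is $m$-accretive, $4$-Lipschitz and positively homogeneous, and (1.5) holds with $p=0$ and $M=1+\|e_1\|+\|e_2\|$.*

*(ii) For all $\delta$-admissible parameters, the sequence (1.3) satisfies*

$$\|x_n\|\ge\frac{\delta^5}{36}\,\kappa\,\exp(-2\tau n/\delta)\qquad\text{for all }n\ge0\text{ and }(\tau,\kappa)\in\Sigma.$$

*Proof.* By (2.2), $h$ is $1$-Lipschitz. Hence $T=\frac12(R+h(\cdot)e_3)$ is nonexpansive, and $A=2(I-T)$ is accretive and $4$-Lipschitz. The equation $w+rAw=x$ reads $w=(x+2rTw)/(1+2r)$, so it is solvable by the contraction principle. Thus $A$ is $m$-accretive. Clearly $A$ is positively homogeneous and $A0=0$.

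By (2.1), the vectors $e_i$ are linearly independent. Write $(a,b,s)$ for $ae_1+be_2+se_3$. Then

$$A(a,b,s)=\big(a,\ 2b,\ -H(a-2b,s)\big),\qquad H(\xi,s)=\sup_{(\tau,\kappa)\in\Sigma}(\kappa|\xi|-\tau s).$$

The function $H$ is continuous and nonincreasing in $s$. Therefore

$$J_r(a,b,s)=\Big(\frac a{1+r},\ \frac b{1+2r},\ s'\Big),$$

where $s'$ is the unique solution of

$$s'=s+rH(\xi,s'),\qquad \xi=\frac a{1+r}-\frac{2b}{1+2r}.$$

Let $s\ge0$. If $s'$ were negative, we would have $H(\xi,s')\ge0$ and so $s'\ge s$, which is absurd. Thus $s'\ge0$, and for every $(\tau,\kappa)\in\Sigma$

$$\frac{s+r\kappa|\xi|}{1+r\tau}\le s'\le s+r|\xi|. \tag{2.3}$$

For $u=(1,1,0)$ and $r=t$ we have $|\xi|=(1+t)^{-1}(1+2t)^{-1}$. So all three coordinates of $J_tu$ lie in $[0,1/t]$, which proves (i).

To prove (ii), let $K=\{(a,b,s):a,b,s\ge0\}$. This cone is convex, contains $u$ and is invariant under every $J_r$. Hence it contains every $x_n$. Fix $(\tau,\kappa)\in\Sigma$, put $c_0=\delta^5/12$, and consider the linear function

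$$Y(a,b,s)=s+c_0\kappa a.$$

Take $x=(a,b,s)\in K$ and $\gamma,r$ as in (1.6). Put $w_1=J_rx$, $z=\gamma x+(1-\gamma)w_1$ and $w_2=J_rz$. Then $\ell(w_1)$ and $\ell(w_2)$ are the numbers $\xi_1,\xi_2$ of Lemma 5. By (2.3),

$$\varphi(z)\ge\frac{s+(1-\gamma)r\kappa|\xi_1|}{1+r\tau},\qquad \varphi(w_2)\ge\frac{\varphi(z)+r\kappa|\xi_2|}{1+r\tau}.$$

Since $r\ge(1-\gamma)r\ge\delta^2$, Lemma 5 gives

$$Y(w_2)\ge\varphi(w_2)\ge\frac{s+\delta^2\kappa(|\xi_1|+|\xi_2|)}{(1+r\tau)^2}\ge\exp(-2\tau/\delta)\,Y(x). \tag{2.4}$$

Now $x_{n+1}$ is a convex combination of $u$, $x_n$ and $J_{r_n}z_n$, and $Y(u)=c_0\kappa$. By (2.4) and induction,

$$Y(x_n)\ge c_0\kappa\exp(-2\tau n/\delta).$$

Finally, for $x=(a,b,s)\in K$, inequality (2.2) gives $s\le2\|x\|$ and $\kappa a=\kappa\ell(Rx)\le\|x\|$. Hence $Y(x_n)\le3\|x_n\|$, and (ii) follows. □

The operator does not depend on the parameters. The bound therefore also holds when $\delta$-admissible parameters are chosen adaptively, or with full knowledge of $A$.

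**Corollary 1.** *Let $E=L_q(\mu)$, where $1<q<\infty$ and $\dim E\ge3$, and put $\theta=\min\{1/2,\,1-1/q\}$. There are a Lipschitz $m$-accretive operator $A$ on $E$ and a point $u$, satisfying (1.5) with $p=0$, such that for every $\delta\in(0,1]$ and all $\delta$-admissible parameters*

$$\|x_n-p\|\ge c(\delta)\,n^{-\theta}\qquad(n\ge1),$$

*where $c(\delta)>0$.*

*Proof.* Three disjointly supported unit vectors span an isometric copy of $\ell_q^3$ which is the range of a projection of norm one. Composing $R$, $\varphi$ and $\ell$ with this projection preserves the hypotheses of Theorem 1. It is thus enough to verify them in $\ell_q^3$ with

$$\Sigma=\{(\tau,\tau^\theta/3):0\le\tau\le\tfrac12\},$$

and then to take $\tau=1/(2n)$.

For $q\le2$, use the standard basis and define $R,\varphi,\ell$ by (2.1). With $q'=q/(q-1)=1/\theta$ and $\kappa=\tau^\theta/3$ we have

$$(1-\tau)^{q'}+\kappa^{q'}+(2\kappa)^{q'}\le1-\tau+(3\kappa)^{q'}=1.$$

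So (2.2) follows from Hölder's inequality.

For $q>2$, use the isometric norm $\|x\|=(\frac13\sum|t_i|^q)^{1/q}$ for $x=(t_1,t_2,t_3)$. Let

$$e_1=\tfrac13(-2,1,1),\quad e_2=(0,-2,2),\quad e_3=(1,1,1),\quad \varphi(x)=\tfrac13\textstyle\sum t_i,\quad\ell(x)=t_2-t_1,$$

and let $R$ replace both $t_2$ and $t_3$ by their mean. Then $\|R\|=\|e_3\|=1$ and (2.1) holds. Moreover,

$$\|x\|^2\ge\tfrac13\sum t_i^2=\varphi(x)^2+\tfrac19\sum_{i<j}(t_i-t_j)^2\ge\varphi(x)^2+\tfrac19\ell(x)^2 .$$

Since $(1-\tau)^2+9\kappa^2\le1$, the Cauchy–Schwarz inequality gives (2.2). □

**Corollary 2.** *Let $0<\varepsilon_n\le\frac12$ and $\varepsilon_n\to0$. There are a three-dimensional uniformly smooth space $E$, a Lipschitz $m$-accretive operator $A$ on $E$ and a point $u$, satisfying (1.5) with $p=0$, such that for every $\delta\in(0,1]$ and all $\delta$-admissible parameters*

$$\|x_n-p\|\ge c(\delta)\,\varepsilon_n\qquad(n\ge1),$$

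*where $c(\delta)>0$.*

*Proof.* For $v>0$ put

$$m(v)=\min\big(\{1\}\cup\{1/(4n):n\ge1,\ 2\varepsilon_n\ge v\}\big).$$

The set is finite, so $m$ is positive. It is also nondecreasing. Hence $G(t)=\int_0^{|t|}v\,m(v)\,dv$ is even and strictly convex, and $G(2\varepsilon_n)\le1/(4n)$.

Give $E=\mathbb R^3$ the norm whose dual unit ball is

$$B=\{(t_1,t_2,t_3):G(t_1)+G(t_2)+t_3^2\le1\}.$$

This ball is strictly convex and the dimension is finite, so $E$ is uniformly smooth. Use the standard basis and define $R,\varphi,\ell$ by (2.1). Then $\|e_3\|=1$, and $\|R\|\le1$ because $B$ is invariant under changes of signs.

With $\tau_n=1/(2n)$, all the points $(\pm\varepsilon_n,\pm2\varepsilon_n,\pm(1-\tau_n))$ lie in $B$. So (2.2) holds for $\Sigma=\{(\tau_n,\varepsilon_n):n\ge1\}$, and Theorem 1 applies. □

The space in Corollary 2 is smooth and finite-dimensional, so it is also reflexive with a weakly continuous duality map. Thus in neither of the two classes of spaces in [15] does (1.3) have a rate that is independent of the space, even under (1.5).

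The next result shows that the Hilbert space loss already occurs in convex minimization.

**Theorem 2.** *On Euclidean $\mathbb R^3$ let $A=\partial\Psi$, where*

$$\Psi(a,b,s)=\tfrac12a^2+b^2+P(a-2b,s),\qquad P(\xi,s)=\begin{cases}|\xi|^3/(3s^2),&s>0,\\0,&\xi=s=0,\\+\infty,&\text{otherwise.}\end{cases}$$

*Then $\Psi$ is convex and lower semicontinuous, and (1.5) holds with $u=(1,1,0)$, $p=0$ and $M=2$. For all $\delta$-admissible parameters, $\|x_n-p\|\ge c(\delta)n^{-1/2}$ for $n\ge1$, where $c(\delta)>0$.*

*Proof.* The function $P$ is the support function of the closed convex set $\{(\sigma,-F):F\ge\frac23|\sigma|^{3/2}\}$. So $\Psi$ is convex and lower semicontinuous, and $0$ minimizes it. Every $(\sigma,-F)\in\partial P(\xi,s)$ satisfies

$$\sigma\xi\ge0,\qquad|\xi|=s|\sigma|^{1/2},\qquad F\ge\tfrac23|\sigma|^{3/2},$$

with equality in the last relation when $s>0$.

For $x=(a,b,s)$, the point $J_rx=(a',b',s')$ is given by

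$$a'=\frac{a-r\sigma}{1+r},\qquad b'=\frac{b+2r\sigma}{1+2r},\qquad s'=s+rF, \tag{2.5}$$

where $(\sigma,-F)\in\partial P(a'-2b',s')$. Put

$$\eta(x)=\frac a{1+r}-\frac{2b}{1+2r},\qquad k_r=\frac r{1+r}+\frac{4r}{1+2r}<3.$$

Then $\eta(x)=(a'-2b')+k_r\sigma$, and therefore

$$|\eta(x)|=s'|\sigma|^{1/2}+k_r|\sigma|. \tag{2.6}$$

Take $x=u$ and $r=t\ge1$. Then $k_t\ge1$, so $|\sigma|\le|\eta(u)|\le t^{-2}$. It follows that $|a'|,|b'|\le1/t$, and that either $s'=0$ or $s'=\frac23t|\sigma|^{3/2}\le1/t$. For $t<1$ we have $\|J_tu\|\le\|u\|\le2$. This proves (1.5).

Fix $\kappa\in(0,1]$. Young's inequality gives $\kappa|\sigma|\le F+\kappa^3/3$. If $s'\le\kappa$, then (2.6) gives $|\eta(x)|\le\kappa^2/4+4|\sigma|$. Hence

$$F\ge\tfrac14\kappa|\eta(x)|-\kappa^3\qquad\text{whenever }s'\le\kappa. \tag{2.7}$$

Now let $x=(a,b,s)$ satisfy $s\ge0$ and $\|x\|\le2$, as every $x_n$ does, and let $\gamma,r$ be as in (1.6). Put $w_1=J_rx$, $z=\gamma x+(1-\gamma)w_1$ and $w_2=J_rz$. Write $w_i=(a_i,b_i,s_i)$, let $\sigma_i,F_i$ be the corresponding numbers in (2.5), and set $m=|\eta(x)|+|\eta(z)|$. In the notation of Lemma 5, $\eta(x)=\xi_1$ and

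$$|\eta(z)-\xi_2|=(1-\gamma)\Big(\frac r{(1+r)^2}+\frac{4r}{(1+2r)^2}\Big)|\sigma_1|\le k_r|\sigma_1|\le|\eta(x)|.$$

Thus $|\xi_1|+|\xi_2|\le2m$, and so $|a|\le24m/\delta^3$. From (2.5) and (2.6) we also get $|a_2|\le|a|+m$. Consequently $|a_2-a|\le49m/\delta^3$.

Put $c_1=\delta^5/200$ and $Y(a,b,s)=s+c_1\kappa a$. If $s_1,s_2\le\kappa$, then (2.7) gives

$$s_2=s+(1-\gamma)rF_1+rF_2\ge s+\delta^2(F_1+F_2)\ge s+\tfrac14\delta^2\kappa m-2\kappa^3,$$

and hence $Y(w_2)\ge Y(x)-2\kappa^3$. Otherwise $s_2\ge\delta\kappa$, because $s_2\ge(1-\gamma)s_1$. Since $|a_2|\le2$, we then have $Y(w_2)\ge(\delta-2c_1)\kappa\ge c_1\kappa$. In both cases

$$Y(w_2)\ge\min\{Y(x),c_1\kappa\}-2\kappa^3 .$$

As $Y(u)=c_1\kappa$, induction gives $Y(x_n)\ge c_1\kappa-2n\kappa^3$. For a given $n$, choose $\kappa=(c_1/(4n))^{1/2}$. Then $2\|x_n\|\ge Y(x_n)\ge c_1\kappa/2$. □

We turn to upper bounds. The residual estimate that opens the next proof follows the method of [14]. Part (ii) serves only as a comparison. It uses the familiar device of keeping the anchor weight constant on blocks (compare [4]).

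**Theorem 3.** *Let $E$ be any Banach space, let $A$ be $m$-accretive, and assume (1.5). Let $\beta_n=\beta\in[0,1)$, $\gamma_n=\gamma\in[0,1]$ and $r_n=r>0$. Let $\{\alpha_n\}\subset[0,1]$ be nonincreasing, with $2/(n+2)\le\alpha_n\le4/(n+2)$. There is a constant $C$, depending only on $\beta$ and $r$, such that for all $n\ge1$:*

*(i) $\|x_n-J_rx_n\|\le CM/n$ and $\|x_n-p\|\le CM\,\omega_E(1/n)$.*

*(ii) If $\gamma=1$ and $\alpha_n=2^{1-k}$ for $2^k\le n+2<2^{k+1}$, then $\|x_n-p\|\le CM/n$.*

*Proof.* After translating and rescaling, we may assume that $p=0$ and $M=1$. Then $x_n$, $y_n$ and $J_tu$ lie in the unit ball. Put $\lambda=1-\beta$ and $d_n=\|x_{n+1}-x_n\|$. Since $\alpha_0=1$, we have $d_0=0$. The map taking $x_n$ to $y_n$ is nonexpansive and independent of $n$, so

$$d_n\le\frac n{n+2}\,d_{n-1}+2(\alpha_{n-1}-\alpha_n).$$

Multiplying by $(n+1)(n+2)$ and summing by parts, we get

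$$(n+1)(n+2)d_n\le12+4\sum_{k=1}^{n-1}(k+2)\alpha_k\le16n.$$

Thus $d_n\le8\alpha_n$. Also $\|x_{n+1}-y_n\|\le2\alpha_n$, so

$$\lambda\|x_n-J_rz_n\|=\|x_n-y_n\|\le10\alpha_n. \tag{2.8}$$

The first estimate in (i) now follows from Lemma 4.

Fix $n$, and let $w_i,v_i$ be as in Lemma 4 with $x=x_n$. Put

$$t=\frac{\lambda r(2-\gamma)}{\alpha_n},\qquad\zeta=J_tu,\qquad v=\frac{u-\zeta}t\in A\zeta .$$

Then $\|\zeta\|\le1/t$ and $\|v\|\le2/t$. By (2.8) and Lemma 4, there is $L=L(\beta,r)\ge1$ such that, for $i=1,2$,

$$\max\big\{\|\zeta+x_{n+1}-y_n\|,\ \|v-v_i\|,\ \|(w_i-\zeta)-x_{n+1}\|\big\}\le L\alpha_n. \tag{2.9}$$

By Lemma 4,

$$x_{n+1}-x_n=\alpha_n(u-y_n)-\lambda r\big((1-\gamma)v_1+v_2\big).$$

Substituting $u=\zeta+tv$ gives

$$(1+\alpha_n)x_{n+1}=x_n+\alpha_n(\zeta+x_{n+1}-y_n)+\lambda r\big((1-\gamma)(v-v_1)+(v-v_2)\big). \tag{2.10}$$

Put $\varepsilon=\min\{1/4,\,1/(16rL)\}$, $C_1=8L/\varepsilon$ and $N=\|x_{n+1}\|$. Suppose that $N>C_1\omega_E(1/(n+1))$. By Lemma 1,

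$$\varepsilon N>2\omega_E(L\alpha_n)\qquad\text{and}\qquad N>8L\alpha_n.$$

In particular $w_i\ne\zeta$, by (2.9). Let $f$ norm $x_{n+1}$. By accretivity, there is $g_i$ norming $w_i-\zeta$ with $g_i(v-v_i)\le0$. Lemma 3 and (2.9) give $\|f-g_i\|\le\varepsilon N$, and hence $f(v-v_i)\le\varepsilon NL\alpha_n$. Applying $f$ to (2.10), we obtain

$$(1+\alpha_n)N\le\|x_n\|+L\alpha_n^2+2r\varepsilon NL\alpha_n\le\|x_n\|+\tfrac14\alpha_nN .$$

For $n\ge4$ we have $\frac34\alpha_n\ge1/n$, so this yields $(n+1)N\le n\|x_n\|$. Whether or not our supposition on $N$ holds, we conclude that

$$(n+1)\|x_{n+1}\|\le\max\Big\{n\|x_n\|,\ C_1(n+1)\,\omega_E\Big(\frac1{n+1}\Big)\Big\}\qquad(n\ge4).$$

For $n\le4$ we have $n\|x_n\|\le4\le C_1$. Lemma 1 and induction now give $\|x_n\|\le C_1\omega_E(1/n)$, which proves (i).

For (ii), fix $\alpha\in(0,1]$ and put

$$t=\frac{r(1-(1-\alpha)\beta)}{\alpha}\ge\frac{\lambda r}{\alpha},\qquad\zeta=J_tu,\qquad\hat x=\zeta+\frac rt(u-\zeta).$$

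Then $J_r\hat x=\zeta$. It follows that $\hat x$ is the fixed point of the $(1-\alpha)$-contraction $x\mapsto\alpha u+(1-\alpha)(\beta x+\lambda J_rx)$. Moreover $\|\hat x\|\le(1+2r)/t$.

Take $\alpha=2^{1-k}$ and $n_k=2^k-2$. For $n_k\le n\le n_{k+1}$ we get

$$\|x_n\|\le(1-\alpha)^{n-n_k}\|x_{n_k}\|+C_22^{-k},$$

where $C_2=C_2(\beta,r)$. Since $(1-\alpha)^{2^k}\le1/4$, induction gives $2^k\|x_{n_k}\|\le\max\{2,4C_2\}$. This proves (ii). □

By Theorem 3(i) and Lemma 2(ii), the orders in Corollary 1 and Theorem 2 are attained. By Theorem 3(ii), every example above is solved with error $O(1/n)$ once the inner step is omitted.

It remains to show that $\omega_E$ gives the right order for general moduli. Here the operator is allowed to depend on $n$.

**Theorem 4.** *Let $X$ be a Banach space with $\dim X\ge2$, let $1\le q<\infty$, and let $E=X\oplus_qX$. For every $n\ge1$ there are a Lipschitz $m$-accretive operator $A$ on $E$ and a point $u$, satisfying (1.5) with $p=0$ and $M=1$, such that for all $\delta$-admissible parameters*

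$$\|x_n-p\|\ge c(\delta)\,\omega_X(1/n).$$

*The constant $c(\delta)>0$ depends only on $\delta$.*

*Proof.* Put $\tau=1/(256n)$ and $\omega=\omega_X(\tau)$. By Lemma 2(i), $\omega\ge16\tau$. Choose $f,g$ in the unit ball of $X^*$ such that $\psi=(f+g)/2$ and $\chi=(f-g)/2$ satisfy $\|\psi\|\ge1-\tau$ and $\|\chi\|>3\omega/4$. Then $|\psi(x)|+|\chi(x)|\le\|x\|$ for all $x\in X$.

Take a unit vector $e$ with $\psi(e)\ge1-2\tau$, so that $|\chi(e)|\le2\tau$. Put $\varphi_0=\psi/\psi(e)$ and $\chi_0=\chi-\chi(e)\varphi_0$. Then $\varphi_0(e)=1$, $\chi_0(e)=0$, $\|\varphi_0\|\le2$ and $\|\chi_0\|>3\omega/4-4\tau\ge\omega/2$. Furthermore,

$$(1-4\tau)|\varphi_0(x)|+|\chi_0(x)|\le\|x\|\qquad(x\in X). \tag{2.11}$$

Choose a unit vector $w$ with $\kappa_0:=\chi_0(w)\in[\omega/2,1]$, and put $d=w-\varphi_0(w)e$. Then $\|d\|\le3$, $\varphi_0(d)=0$ and $\chi_0(d)=\kappa_0$.

Give $E$ the isometric norm $\|(x,x')\|=(\frac12\|x\|^q+\frac12\|x'\|^q)^{1/q}$, which is at least $\frac12(\|x\|+\|x'\|)$. Define

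$$e_1=(d,d),\qquad e_2=(-2d,2d),\qquad e_3=(e,e),$$

$$R(x,x')=\tfrac12(x+x',\,x+x'),\qquad\varphi(x,x')=\tfrac12\varphi_0(x+x'),\qquad\ell(x,x')=\chi_0(x)/\kappa_0 .$$

Then $\|R\|\le1$, $\|e_3\|=1$ and (2.1) holds. By (2.11), inequality (2.2) holds for $\Sigma=\{(4\tau,\kappa_0/2)\}$. So Theorem 1 applies, with $M\le10$. Since $A$ is positively homogeneous, replacing $u$ by $u/10$ gives (1.5) with $M=1$, and

$$\|x_n\|\ge\frac{\delta^5}{360}\cdot\frac\omega4\,\exp\Big(-\frac1{32\delta}\Big).$$

Finally, $\omega\ge\omega_X(1/n)/256$ by Lemma 1. □

Define the optimal worst-case error of (1.3) by

$$\mathcal E_n(E,\delta)=\inf\,\sup\,\|x_n-p\|.$$

The infimum is over all $\delta$-admissible parameters. The supremum is over all $m$-accretive $A$ in $E$ and all $u,p$ satisfying (1.5) with $M=1$.

**Corollary 3.** *Suppose that $E=X\oplus_2X$ with $\dim X\ge2$, or that $E$ is isometric to $E\oplus_qE$ for some $1\le q<\infty$. For each $\delta\in(0,1]$ there are $c,C>0$, independent of $n$, such that*

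$$c\,\omega_E(1/n)\le\mathcal E_n(E,\delta)\le C\,\omega_E(1/n)\qquad(n\ge1).$$

*In particular, for such a space, $\mathcal E_n(E,\delta)\to0$ if and only if $E$ is uniformly smooth.*

*Proof.* The upper bound is Theorem 3(i) with $\beta=\gamma=0$, $r=1$ and $\alpha_n=2/(n+2)$. The lower bound is Theorem 4, combined in the first case with Lemma 2(iii). □

The upper bound in Corollary 3 holds in every Banach space. The lower bound uses the contraction $R$, and we do not determine the order of $\mathcal E_n(E,\delta)$ for an arbitrary space $E$.
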